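# Automatic choice of the penalizing coefficient in spatial clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighborhood EM algorithm depends on a penalizing coefficient whose automatic choice was left open by Ambroise and Govaert (1998). We show that the misclassification rate actually incurred by this algorithm, or by any other, can be estimated from the single unlabeled image to which it is applied. The observations are assumed independent and Gaussian within each of a known number of distinct, non-negligible classes, with unknown parameters in a compact set. The true partition is otherwise arbitrary, and the algorithm need be neither stable nor convergent. With $N$ objects and $M$ candidate settings, all $M$ error rates are estimated within any fixed tolerance, except with probability $O(\log(MN)/\sqrt N)$. This order is optimal in the worst case over algorithms. The best of $M$ arbitrary procedures can be matched asymptotically if and only if $\log M=o(\sqrt N)$.

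*Keywords:* Spatial data; Gaussian mixtures; Penalization; Loss estimation; Minimax bounds

## 1. Introduction

A spatial clustering algorithm weighs fidelity to the measurements against agreement between neighbors. In the Neighborhood EM algorithm (NEM) the weight is a coefficient $\beta$. The user wants the value that misclassifies the fewest objects of the image at hand, but has no labels with which to count the errors.

There are three main ways of choosing such a coefficient:

- Fitting a *model* to the labels (Comets and Gidas, 1992; Celeux et al., 2003; Pereyra et al., 2013). The coefficient becomes the parameter of a hidden Markov field. This gives no guarantee on the error when the true partition does not come from such a field.
- Estimating the *risk* without bias (Stein, 1981; Weissman et al., 2005; Pascal et al., 2021). These estimates are known to concentrate when the algorithm is smooth (Bellec and Zhang, 2021) or local (Ordentlich et al., 2013). An iteration with several fixed points, whose parameters are fitted to the whole image, need be neither.
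- Withholding part of the *data*, by masking pixels (Krull et al., 2019) or adding noise (Oliveira et al., 2024). This evaluates a run on altered data, which may differ greatly from the run on the real image.

The closest earlier result is due to Ordentlich (2013), for two arbitrary denoisers and a known binary symmetric channel. He showed that the unbiased estimate can select the wrong one. Using a very small random perturbation, he then built a third denoiser whose *expected* loss asymptotically matches the smaller expected loss.

Here we estimate the *realized* errors of the original runs, with unknown class distributions, and determine how reliably this can be done. To our knowledge, no earlier method is consistent for the realized error of an arbitrary procedure. The method builds a fuzzy partition that can replace the ground truth in scoring the candidates.

Section 2 gives the model and the algorithm. Section 3 proves matching upper and lower bounds. Section 4 applies the method to the choice of $\beta$ and to gray-level restoration.

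## 2. Gaussian classes and the error of a partition

### 2.1. The model

Object $i\le N$ has a fixed unknown label $z_i\in\{1,\dots,K\}$ and a measurement $x_i\in\mathbb R^d$. We call $x=(x_1,\dots,x_N)$ the image, whatever the spatial layout. The assumptions are as follows.

- **(H1)** The number $K\ge2$ is known. The $x_i$ are independent with densities $f_{z_i}$, where $f_k$ is Gaussian with parameter $\theta_k=(\mu_k,\Sigma_k)$.
- **(H2)** The unknown $\theta=(\theta_1,\dots,\theta_K)$ lies in a given compact set $\Theta$ of tuples of pairwise distinct, nondegenerate parameters. The set $\Theta$ is stable under reordering.
- **(H3)** Each class contains at least $p_0N$ objects, where $0<p_0<1/K$ is given.

Let $\mathcal C$ be the convex set of $N\times K$ matrices with nonnegative entries and unit row sums. We identify $z$ with its 0–1 matrix and put

$$\langle c,c'\rangle=\frac1N\sum_{i,k}c_{ik}c'_{ik},\qquad \|c\|^2=\langle c,c\rangle .$$

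On $\mathcal C$ we have $\|c\|\le1$ and $\|c-c'\|^2\le2$. For a permutation $\pi$, we write $c\pi$ and $\theta\pi$ for the corresponding reorderings of columns and of components. We set $|\theta-\theta'|=\max_k|\theta_k-\theta'_k|$.

The error of a partition $c$ is

$$L(c,z)=1-\max_\pi\langle c\pi,z\rangle. \tag{1}$$

For a hard partition, this is the misclassification rate under the best naming of the classes. Formula (1) also makes sense when its second argument is fuzzy.

### 2.2. NEM as a family of procedures

Given a neighborhood matrix $(v_{ij})$, NEM seeks a maximum of

$$U=\sum_{i,k}c_{ik}\log\frac{p_kf_k(x_i)}{c_{ik}}+\beta\sum_{i<j}v_{ij}\sum_kc_{ik}c_{jk}$$

over $c$ and the mixture parameters. Ambroise and Govaert (1998) proved that its E-step converges when $\beta$ is below the reciprocal of the largest number of neighbors. Their best segmentations used larger values, chosen by inspection.

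We therefore assume nothing about the iteration. A *procedure* is any measurable map from images to $\mathcal C$. One example is NEM with a given coefficient, graph, initialization and stopping rule, with or without a final hardening of the partition. Random seeds are held fixed, and a run that breaks down returns a default partition.

Given procedures $A_1,\dots,A_M$, the quantities to be estimated are the random variables

$$L_j=L(A_j(x),z).$$

We denote by $\mathcal A$ the family of the $MK!$ maps $x\mapsto A_j(x)\pi$.

### 2.3. An algorithm for a reference partition

The algorithm uses a pilot estimate $\hat\theta(x)$ that ignores the spatial layout. Measure the distance between two laws on $\mathbb R^d$ by the $L^2$ distance of their characteristic functions, with standard Gaussian weight. Then $\hat\theta(x)$ is the parameter of a mixture closest to the empirical law of the $x_i$, among those with parameter in $\Theta$ and proportions at least $p_0$.

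Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), so the matrix $\Gamma_{kl}=\int f_kf_l$ is invertible. As in compound decision theory (Van Ryzin, 1966), we use the dual functions $\varphi_k=\sum_l(\Gamma^{-1})_{kl}f_l$. They satisfy $\int\varphi_kf_l=\mathbf 1\{k=l\}$. For a ball $D\subset\mathbb R^d$ of volume $|D|$, define

$$\psi^\theta_k(u,y)=|D|\,f_k(y)\,\varphi_k(u).$$

These functions are bounded, and are continuous in $\theta\in\Theta$ for the supremum norm.

Fix a tolerance $\varepsilon\in(0,1)$, a probability $q$ and an integer $T\ge1$. For every image $x$, let $W_0(x)$ be the matrix with all entries $1/K$. The random matrix $W_{t+1}(x)$ is computed in three steps.

1. *Hiding.* Put each object in a set $S$ independently with probability $q$. Form $x'$ from $x$ by replacing each $x_i$, $i\in S$, with an independent uniform point of $D$. Set
$$Y_{ik}=q^{-1}\,\mathbf 1\{i\in S\}\,\psi_k^{\hat\theta(x)}(x_i,x'_i). \tag{2}$$

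2. *Recursion.* Compute $W_t(x')$ with fresh randomness. Put $w=W_t(x')\kappa$, where the permutation $\kappa$ minimizes $|\hat\theta(x')\kappa-\hat\theta(x)|$.

3. *Correction.* Choose $A\in\mathcal A$ for which $\Delta=\langle A(x'),Y-w\rangle$ has the largest absolute value. If $|\Delta|\le3\varepsilon/4$, return $w$. Otherwise return the Euclidean projection on $\mathcal C$ of
$$w+\tfrac{\varepsilon}{2}\,\mathrm{sign}(\Delta)\,A(x').$$

Finally, draw $t$ uniformly from $\{0,\dots,T-1\}$ and put $W=W_t(x)$. The estimates and the selected index are

$$\hat L_j=L(A_j(x),W),\qquad \hat\jmath=\arg\min_j\hat L_j .$$

Each procedure is run at most $T$ times and is used only through its output.

Several ingredients are borrowed. The undetectability of $o(\sqrt N)$ random alterations is the square-root law of steganography (Filler et al., 2009), and it also underlies Ordentlich's construction. The correction is a perceptron update of the kind used to build synthetic databases (Gupta et al., 2012). The random depth recalls the pinning argument of Montanari (2008). The new point is that chaining the corrections yields a guarantee for the unaltered image, although no run on that image is ever validated.

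## 3. Accuracy of the reference partition

**Theorem 1.** *Fix $K,d,\Theta,p_0$ and $\varepsilon\in(0,1)$. There are a ball $D$ and constants $a,C$, depending only on these, with the following property. Let $N\ge2$, let $A_1,\dots,A_M$ be arbitrary procedures, and take $q=\min\{1,a\log(MN)/N\}$. For all $\theta$ and $z$ satisfying (H1)–(H3), except with probability at most*

$$C\left(\frac1T+\frac{\log(MN)}{\sqrt N}\right),$$

*there is a permutation $\pi$ such that*

$$|\langle A(x),W-z\pi\rangle|\le\varepsilon\quad\text{for all }A\in\mathcal A. \tag{3}$$

*On this event, $|\hat L_j-L_j|\le\varepsilon$ for every $j$, and $L_{\hat\jmath}\le\min_jL_j+2\varepsilon$.*

The last assertion follows from (1) and (3), since $L(c,z\pi)=L(c,z)$.

The proof of (3) occupies the next two subsections. We may assume that $N$ is large and that $\log(MN)\le\sqrt N$, because the bound is otherwise trivial for large $C$. Then $q\le a/\sqrt N$ is as small as we wish. We use the following notation:

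- $n=qN=a\log(MN)$ is the mean number of hidden objects.
- $\pi(x)$ is a permutation minimizing $|\hat\theta(x)-\theta\pi|$.
- $\zeta(x)=z\pi(x)$ is the true partition, with the class names used by the pilot estimate.

### 3.1. Hiding step

Choose $D$ so that every $f_k$ arising from $\Theta$ has mass at most $\varepsilon/32$ outside $D$. Let $g$ be the uniform density on $D$. By compactness there is $b\ge1$ such that $g/f_k\le b$ and $|\psi_k^\theta|\le b$ throughout $\Theta$.

**Lemma 1.** *The total variation distance $\tau$ between the laws of $x$ and $x'$ is at most $n\sqrt{b/N}$.*

**Proof.** The $x_i'$ are independent with densities $(1-q)f_{z_i}+qg$. The $\chi^2$ divergence of this density from $f_{z_i}$ is

$$q^2\left(\int g^2/f_{z_i}-1\right)\le q^2b.$$

The Kullback–Leibler divergence between the product laws is thus at most $Nq^2b$. Pinsker's inequality concludes the proof. □

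**Lemma 2.** *If $a$ is large enough, then outside an event of probability $\delta\le\tau+C/N$,*

$$\zeta(x')\kappa=\zeta(x)\qquad\text{and}\qquad\max_{A\in\mathcal A}|\langle A(x'),Y-\zeta(x)\rangle|\le\varepsilon/4. \tag{4}$$

**Proof.** We first treat the matrix $Y^\circ$ given by (2) with the true $\theta$ in place of $\hat\theta(x)$.

Condition on $x'$. Each $A(x')$ is then a fixed matrix, and the pairs $(\mathbf 1\{i\in S\},x_i)$ remain independent. By Bayes' formula,

$$P(i\in S\mid x')=\frac{q\,g(x_i')}{(1-q)f_{z_i}(x_i')+q\,g(x_i')}\le2qb .$$

Given also that $i\in S$, the value $x_i$ has density $f_{z_i}$. The duality relation for the $\varphi_k$ therefore gives

$$E[Y^\circ_{ik}\mid x']=z_{ik}\,\frac{\mathbf 1\{x_i'\in D\}}{1-q+q\,g(x_i')/f_{z_i}(x_i')}.$$

When $x_i'\in D$, this fraction differs from 1 by at most $2qb\le\varepsilon/16$. Moreover $x_i'\notin D$ implies $x_i\notin D$. By Chebyshev's inequality, the latter holds for at most $\varepsilon N/16$ objects, except with probability $C/N$. Outside this exceptional event, for every $A\in\mathcal A$,

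$$\big|E[\langle A(x'),Y^\circ\rangle\mid x']-\langle A(x'),z\rangle\big|\le\varepsilon/8.$$

Given $x'$, the variable $n\langle A(x'),Y^\circ\rangle$ is a sum of $N$ independent terms bounded by $b$. Each is nonzero with probability at most $2qb$, so their variances add up to at most $2nb^3$. By Bernstein's inequality, $\langle A(x'),Y^\circ\rangle$ is within $\varepsilon/16$ of its conditional mean except with probability $2e^{-c_0n}$, where $c_0>0$ depends only on $b$ and $\varepsilon$.

Take $a=\max(3,1/c_0)$. A union bound over $\mathcal A$ shows that, except with probability $C/N$,

$$\max_{A\in\mathcal A}|\langle A(x'),Y^\circ-z\rangle|\le3\varepsilon/16. \tag{5}$$

Since $\mathcal A$ is stable under permutations, (5) also holds with $Y^\circ\pi(x)-\zeta(x)$ in place of $Y^\circ-z$.

We now turn to the pilot estimate. By compactness, choose $\eta>0$ such that, for all $\vartheta,\vartheta'\in\Theta$:

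- $|\vartheta-\vartheta\pi|>4\eta$ whenever $\pi$ is not the identity;
- $|\vartheta-\vartheta'|\le\eta$ implies $\max_k\sup|\psi_k^\vartheta-\psi_k^{\vartheta'}|\le\varepsilon/32$.

Consider the mixture with the true parameter and the true class proportions. Its mean squared distance to the empirical law is at most $1/N$. Its distance to the fitted mixture is at most twice its distance to the empirical law.

By linear independence and compactness, two admissible mixtures whose parameters differ by at least $\eta$ under every permutation are at a distance bounded away from zero. Markov's inequality gives

$$P\big(|\hat\theta(x)-\theta\pi(x)|>\eta\big)\le C/N.$$

By Lemma 1, the same event for $x'$ has probability at most $\tau+C/N$.

Suppose that neither event occurs. Then the permutation $\pi(x')^{-1}\pi(x)$ gives a distance at most $2\eta$ in step 2, and every other permutation gives more. Hence $\zeta(x')\kappa=\zeta(x)$.

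Finally, $|S|\le2n$ except with probability $e^{-n/3}\le1/N$. In that case, for every $A$,

$$|\langle A(x'),Y-Y^\circ\pi(x)\rangle|\le\frac{|S|}{n}\cdot\frac{\varepsilon}{32}\le\frac{\varepsilon}{16}.$$

Together with (5), this proves (4). □

### 3.2. Correction step

Lemma 2 evaluates only the runs on $x'$, and $A(x')$ need not resemble $A(x)$. The next lemma passes to the runs on $x$. Call a pair $(x,w)$ *bad* if $|\langle A(x),w-\zeta(x)\rangle|>\varepsilon$ for some $A\in\mathcal A$.

**Lemma 3.** *Suppose that the laws of $x$ and $x'$ are within $\tau$ in total variation, and that (4) fails with probability at most $\delta$. Then*

$$P\big((x,W)\text{ is bad}\big)\le\frac{12}{\varepsilon^2}\left(\frac1T+\tau+\delta\right).$$

**Proof.** Consider the computation of $W_{t+1}(x)$ on the event (4). If a correction is made with the map $A$, then

$$\mathrm{sign}(\Delta)\,\langle A(x'),\zeta(x)-w\rangle\ge|\Delta|-\varepsilon/4>\varepsilon/2.$$

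Projection on $\mathcal C$ does not increase the distance to $\zeta(x)$, and $\|A(x')\|\le1$. The squared distance to $\zeta(x)$ therefore falls by at least $\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$.

If $(x',W_t(x'))$ is bad, a correction is necessarily made. Indeed, applying $\kappa$ gives some $A\in\mathcal A$ with $|\langle A(x'),w-\zeta(x)\rangle|>\varepsilon$, whence $|\Delta|>3\varepsilon/4$. Thus, on (4),

$$\|W_{t+1}(x)-\zeta(x)\|^2\le\|W_t(x')-\zeta(x')\|^2-\frac{\varepsilon^2}{4}\mathbf 1\{(x',W_t(x'))\text{ is bad}\}. \tag{6}$$

When (4) fails, the left side exceeds the right side by at most 3.

Put

$$u_t=E\|W_t(x)-\zeta(x)\|^2,\qquad r_t=P\big((x,W_t(x))\text{ is bad}\big).$$

The pairs $(x,W_t(x))$ and $(x',W_t(x'))$ result from applying the same randomized rule to $x$ and to $x'$. Their laws are therefore within $\tau$, whatever the depth $t$. Taking expectations in (6) gives

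$$u_{t+1}\le u_t+2\tau-\frac{\varepsilon^2}{4}(r_t-\tau)+3\delta .$$

Sum over $t<T$, using $u_0\le2$ and $u_T\ge0$:

$$\frac1T\sum_{t<T}r_t\le\frac4{\varepsilon^2}\left(\frac2T+3\tau+3\delta\right).$$

The left side is the probability to be bounded. □

Lemmas 1–3 prove Theorem 1, with $\pi=\pi(x)$.

### 3.3. Optimality

With $T=\lceil\sqrt N\rceil$, the bound of Theorem 1 is of order $\log(MN)/\sqrt N$. No part of this expression can be improved, even with known parameters and unlimited computation.

**Theorem 2.** *Fix $\theta\in\Theta$ and $p_0<1/K$. There are $\varepsilon_0,c>0$ and $N_0,M_0$ such that, for all $N\ge N_0$ and $M\ge1$, some procedures $A_1,\dots,A_M$ have the following properties.*

*(a) For any estimates $\tilde L_j$, possibly randomized, there is $z$ satisfying (H3) with*

$$P\Big(\max_j|\tilde L_j-L_j|>\varepsilon_0\Big)\ge c\min\Big\{1,\frac{\log(MN)}{\sqrt N}\Big\}.$$

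*(b) If $M\ge M_0$, then for any procedure $B$, possibly randomized, there is $z$ satisfying (H3) with*

$$P\Big(L(B(x),z)>\min_jL_j+\varepsilon_0\Big)\ge c\min\Big\{1,\frac{\log M}{\sqrt N}\Big\}.$$

**Proof.** We use random coding and change-of-measure estimates from finite-length information theory (Polyanskiy et al., 2010). Procedures may be repeated, so we can assume $\log M\le\sqrt N$. The constants $c,C$ may change from line to line.

Let $\bar f=K^{-1}\sum_kf_k$ and

$$\iota=\iota(z,x)=\sum_i\log\frac{f_{z_i}(x_i)}{\bar f(x_i)}.$$

When $z$ is uniform and $x$ follows the model, the summands are independent and identically distributed. Each is strictly less than $\log K$, so their mean $I$ satisfies $I<\log K$. Each is below $-s$ with probability at most $e^{-s}$, so all moments are finite. Their variance is positive because the $f_k$ are positive and distinct. The Berry–Esseen theorem gives

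$$\sup_sP(s\le\iota\le s+1)\le\frac C{\sqrt N},\qquad P(NI<\iota\le NI+h)\ge\frac{ch-C}{\sqrt N}\quad(0\le h\le2\sqrt N). \tag{7}$$

*The procedures.* Draw $M$ lists, each of $H=\lceil\sqrt N e^{NI}\rceil$ independent uniform labelings. Let $A_j(x)$ be an entry of list $j$ with the largest likelihood. We compare two experiments:

- Under $P_1$, the truth $z$ is one of the $MH$ entries, chosen uniformly.
- Under $P_0$, the truth $z$ is uniform and independent of the lists.

Choose $\varepsilon_0$ so small that at most $K!\,e^{N(\log K-I)/2}$ labelings $z'$ satisfy $L(z',z)\le2\varepsilon_0$. This is possible by the entropy bound for Hamming balls. Since $MH=e^{NI+o(N)}$, a union bound shows that the following event has probability $1-O(e^{-cN})$ in both experiments:

> (R) The truth satisfies (H3), and every entry other than the true one has error greater than $2\varepsilon_0$.

Under $P_0$ there is no true entry, so (R) concerns all entries.

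*The right list often finds the truth.* Let $F$ be the event that the procedure whose list contains the true entry returns that entry. We claim that

$$P_1(F)\ge P(\iota>NI)-C/\sqrt N. \tag{8}$$

Fix $x$. Let $\bar z$ be uniform, and let $\tilde z$ have the product law $K^{-N}e^{\iota(\cdot,x)}$. Then

$$P(\iota(\bar z,x)\ge s)=E\big[e^{-\iota(\tilde z,x)}\mathbf 1\{\iota(\tilde z,x)\ge s\}\big]. \tag{9}$$

There is a ball on which $|\log(f_1/f_2)|$, $f_1/(K\bar f)$ and $f_2/(K\bar f)$ all exceed some $c_1>0$. Except with probability $O(e^{-cN})$, it contains at least $cN$ of the $x_i$. Each corresponding summand of $\iota(\tilde z,x)$ gives mass at most $1-c_1$ to any interval of length $c_1/2$.

We apply the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if independent variables give masses at most $1-\gamma_i$ to all intervals of length $\ell$, then their sum gives mass at most $C(\sum_i\gamma_i)^{-1/2}$ to each such interval. Hence $\iota(\tilde z,x)$ gives mass at most $C/\sqrt N$ to each unit interval. Summing a geometric series bounds (9) by $Ce^{-s}/\sqrt N$.

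For such $x$, a union bound over the other $H-1$ entries of the list gives

$$P_1(F^c\mid z,x)\le\min\{1,Ce^{NI-\iota}\}.$$

Integrating with the first part of (7) proves (8).

*No rule does as well.* Consider any rule that selects an entry, and any event $G$, both determined by $x$, the lists and independent randomness. Under $P_0$, the image has density $\prod_i\bar f(x_i)$. Under $P_1$, the joint density of the true entry and the image is this density multiplied by $e^\iota/(MH)$. Only one entry is selected, so for every $s$,

$$P_1(G,\ \text{the rule is right})\le P(\iota>s)+\frac{e^s}{MH}P_0(G). \tag{10}$$

*Proof of (a).* Suppose that, for every choice of lists, some estimator fails with probability at most $\alpha$ for all $z$ satisfying (H3). Let $G=\{\min_j\tilde L_j\le\varepsilon_0\}$, and select the output with the smallest $\tilde L_j$.

Under $P_0$, success of the estimator together with (R) excludes $G$. Thus $P_0(G)\le\alpha+O(e^{-cN})$. Under $P_1$, success together with (R) and $F$ implies that $G$ holds and the rule is right.

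Apply (10) with $s=NI+h$, where $h=\log M+\frac12\log N$. Then $e^s\le MH$, and (8) gives

$$2\alpha\ge P(NI<\iota\le NI+h)-C/\sqrt N.$$

By (7), $\alpha\ge c\log(MN)/\sqrt N$ for large $N$.

*Proof of (b).* Suppose likewise that, for every choice of lists, some $B$ fails with probability at most $\alpha$. Select the entry $z'$ minimizing $L(B(x),z')$.

For hard $z'$, the error $L(c,z')$ is the $\ell^1$ distance up to permutation, divided by $2N$. By the triangle inequality, success of $B$ together with (R) and $F$ makes this rule right.

Apply (10) with $G$ the sure event and $s=NI+\log M$. With (7) and (8), this gives $\alpha\ge(c\log M-C)/\sqrt N$, which suffices when $M\ge M_0$.

We have thus found lists for (a) and lists for (b). To obtain one family with both properties when $M\ge M_0$, apply each part with $\lfloor M/2\rfloor$ procedures and take the union. This changes only $c$ and $M_0$. □

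**Remark 1.** The image and the candidate partitions alone do not suffice. Draw $z$ uniformly, then $x$, then $\tilde z$ as in (9), and present $z$ and $\tilde z$ in random order. They are exchangeable given $x$, so any index computed from the image and these two partitions prefers $\tilde z$ with probability $1/2$. Yet $L(\tilde z,z)$ stays bounded away from zero with high probability. For fixed $z$, these partitions are the outputs of a constant procedure and of a randomized one.

**Remark 2.** Linear independence of the class distributions does not suffice either. Let $K=3$, and let $x_i$ be uniform on the two symbols other than $z_i$. Draw $z$ from one random list of $\lceil(3/2)^N\rceil$ entries, and let $A$ return the first entry compatible with $x$. With probability tending to $1/e$, exactly two entries are compatible. They are equally likely, so the error of $A$ is either 0 or about $1/2$, with no way of telling which. Theorem 1 avoids this because Gaussian densities share their support.

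## 4. An application to images

### 4.1. Choice of the penalizing coefficient

**Corollary.** *Assume (H1), with distinct nondegenerate components and class proportions bounded away from zero. Run NEM on any neighborhood graph with $M=M_N$ settings, where $\log M=o(\sqrt N)$. There is a rule, using no bounds on the parameters or the proportions, for which*

$$\max_j|\hat L_j-L_j|\to0\qquad\text{and}\qquad L_{\hat\jmath}-\min_jL_j\to0$$

*in probability.*

**Proof.** Let $\Theta_r$ be increasing compact sets, as in (H2), that exhaust the tuples of distinct nondegenerate parameters. For $r>K$, apply Theorem 1 with $\Theta_r$, $\varepsilon=p_0=1/r$ and $T=\lceil\sqrt N\rceil$. Call the resulting constant $C_r$. Let $r=r_N$ tend to infinity so slowly that $C_r\log(MN)/\sqrt N\to0$. □

The selected $\beta$ is thus asymptotically as good as the one that a user holding the true labels would pick from the same runs. The settings may also vary the graph, the initialization and the number of iterations. By Theorem 2(b), the condition on $M$ is necessary for a result valid for all procedures.

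The proof of Theorem 1 uses only that the rows of $A(x)$ are nonnegative with sums at most one. For any region $R(x)$ defined from the data, we may therefore add to $\mathcal A$ the $K$ matrices that carry the indicator of $R(x)$ in one column. Then (3) estimates the number of objects of each true class in $R(x)$ to within $\varepsilon N$. This gives the confusion matrices of the candidates. It also tests whether the objects to which NEM assigns a membership near 0.9 belong to that class nine times in ten, provided that they form a non-negligible part of the image.

### 4.2. Restoration of gray levels

The same argument applies to continuous gray levels and correlated noise. It estimates the realized squared error without the differentiability required by Stein's formula. Here $\|u\|^2=N^{-1}\sum_iu_i^2$, with the associated inner product.

**Theorem 3.** *Let $N\ge2$ and $x=s+\xi$, where $s\in[0,1]^N$ is unknown. Let $\xi$ be centered Gaussian with a known covariance $\Sigma$ whose eigenvalues lie in $(0,\nu]$, where $\nu\ge1$. For any measurable maps $A_1,\dots,A_M$ into $[0,1]^N$ and any $\varepsilon\in(0,1)$, there are estimates, using at most $\lceil\sqrt N\rceil$ runs of each map, such that*

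$$P\Big(\max_j\big|\hat L_j-\|A_j(x)-s\|^2\big|>3\varepsilon\Big)\le\frac{C\nu^2\log(MN)}{\varepsilon^4\sqrt N},$$

*where $C$ is an absolute constant.*

**Proof.** Take $\mathcal C=[0,1]^N$, $\mathcal A=\{A_1,\dots,A_M\}$, $\zeta\equiv s$ and $W_0=0$, with no relabeling. Let $q=64\nu\log(2MN)/(\varepsilon^2N)$. We may assume $q\le1$, since the bound is otherwise trivial.

Replace the hiding step by the Gaussian splitting used by Oliveira et al. (2024):

$$x'=x+\sqrt q\,\omega,\qquad Y=x-\omega/\sqrt q,$$

where $\omega\sim\mathcal N(0,\Sigma)$ is independent of $x$.

The Kullback–Leibler divergence of the law of $x'$ from that of $x$ is $\frac N2(q-\log(1+q))\le Nq^2/4$. Hence $\tau\le q\sqrt N$.

The vectors $x'$ and $Y$ are jointly Gaussian and uncorrelated, hence independent. Given $x'$, each $\langle A_j(x'),Y-s\rangle$ is centered Gaussian with variance at most $2\nu/(qN)$. Thus (4) holds with

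$$\delta\le2M\exp\big(-\varepsilon^2qN/(64\nu)\big)=1/N.$$

The proof of Lemma 3 applies unchanged. With $T=\lceil\sqrt N\rceil$, it gives $\max_j|\langle A_j(x),W-s\rangle|\le\varepsilon$ outside an event of the stated order. Set

$$\hat L_j=\|A_j(x)\|^2-2\langle A_j(x),W\rangle+\|x\|^2-N^{-1}\operatorname{tr}\Sigma.$$

The last two terms together estimate $\|s\|^2$ without bias, with variance at most $6\nu^2/N$. Chebyshev's inequality finishes the proof. □

## 5. Concluding remarks

For independent Gaussian observations, the best of finitely many NEM runs can be identified asymptotically without labels and without a spatial model. No restriction on $\beta$ is needed, and the runs need not converge.

The constants in Theorem 1 are large, and we have not tested the algorithm on images of ordinary size. Theorem 2 concerns specially constructed procedures, so faster rates may hold for NEM itself.

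Two quantitative questions remain open. The optimal dependence on the tolerance $\varepsilon$ is unknown. For selection alone, as opposed to estimation of the errors, our bounds match when $M$ is at least a fixed power of $N$, but leave a logarithmic gap for smaller families.
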